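# Approximate Markovian Traffic Equilibrium with BPR Costs in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markovian traffic equilibrium has a convex formulation for general error distributions, but it has been unclear whether it can be solved efficiently beyond the logit case. We show that, for Bureau of Public Roads (BPR) costs and positive demands, an approximate equilibrium can be computed in time almost linear in the number of flow variables. Consider a directed network with $m$ links, $k$ destinations, bounded out-degree and polynomially bounded data, whose errors have exponentially decaying tails. For any accuracy $\eta\ge m^{-O(1)}$, our randomized algorithm takes time $km^{1+o(1)}/\eta^3$ for every joint error distribution that can be sampled. It takes time $km^{1+o(1)}/\eta$ for the distributionally robust model with given marginals. Heavier tails are allowed at an explicit additional cost. The output is an exact equilibrium after the error on each link is perturbed, in expectation, by $O(\eta)$ times the link's cost plus its error scale. The algorithm performs no network loading, and it applies even when the expected cost recursion diverges at free flow.

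**Keywords:** Markovian traffic equilibrium, marginal distribution model, minimum cost flow, computational complexity

## 1 Introduction

Stochastic traffic equilibrium models predict link flows when users differ in how they perceive costs (Daganzo and Sheffi, 1977). Markovian models avoid route enumeration by letting each user select one link at a time (Bell, 1995; Akamatsu, 1996). Baillon and Cominetti (2008) defined the Markovian traffic equilibrium (MTE) for general error distributions and characterized it by a convex program.

Ahipaşaoğlu, Arıkan and Natarajan (2019) pointed out that convexity had not settled whether this program can be solved efficiently outside the logit case. Partly for this reason, they introduced a distributionally robust model, MTE-MDM, which specifies only the marginal distributions. Their algorithm repeats a network loading step, which solves a nonlinear recursion and a linear system for every destination. They report that the linear systems dominate the running time on large networks. They also note that the recursion can diverge when the errors are large.

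We give an algorithm for both models that avoids network loading. Throughout, we assume BPR costs with bounded exponents and positive demands. Our contributions are the following.

(a) We reduce the computation of an equilibrium of accuracy $\eta$ to $kK/\eta$ single-commodity minimum cost flow problems, up to logarithmic factors. Here $K$ measures the tails of the errors, and it is logarithmic for normal, Gumbel and exponential marginals. The bound involves neither the copula nor the number of links in a trip. It requires no condition on the cycles of the network.

(b) For bounded out-degree, polynomially bounded data and exponential tails, the total time is $km^{1+o(1)}/\eta$ for MTE-MDM. It is $km^{1+o(1)}/\eta^3$ for the MTE under any joint distribution that can be sampled. The output can contain $km$ numbers, so the dependence on the network size is almost optimal.

(c) The accuracy guarantee holds separately for every node, link and destination. The computed flow is an exact equilibrium for nearby error distributions. We also bound its distance from every exact equilibrium of the original model.

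The results are theoretical, and the running times are polynomial in $1/\eta$ rather than in $\log(1/\eta)$.

## 2 Markovian Choice

### 2.1 Notation

Let $(N,A)$ be a directed network with $m$ links and a set $D$ of $k$ destinations. Users heading to $d\in D$ travel on a subnetwork $(N_d\cup\{d\},A_d)$, in which every node can reach $d$ and no link leaves $d$. The demand from $i\in N_d$ to $d$ is $h_i^d$. The feasible flows form the set $P=\prod_d P_d$, where

$$
P_d=\Big\{x^d\ge 0:\ \sum_{(i,j)\in A_d}x^d_{ij}-\sum_{(j,i)\in A_d}x^d_{ji}=h_i^d\quad\forall i\in N_d\Big\}.
$$

The total flow on link $a$ is $f_a=\sum_d x_a^d$, and its cost is $t_a=\tau_a(f_a)$.

We call a pair $s=(i,d)$ with $i\in N_d$ a *state*. Let $A_s$ be the set of links of $A_d$ that leave $i$, and let $\Delta=\max_s|A_s|$. We write $x_s=(x_a^d)_{a\in A_s}$. The outflow of the state is $n_s=\sum_{a\in A_s}x_a^d$, and its choice probabilities are $p_s=x_s/n_s$.

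At each visit to $s$, a user independently draws a vector $\tilde\epsilon=(\tilde\epsilon_a)_{a\in A_s}$ of integrable utility errors. Its law belongs to a set $\Theta_s$. In the MTE, this set contains a single law. In MTE-MDM, it contains all laws with given marginals. Define the surplus function and its conjugate by

$$
\varphi_s(y)=\sup_{\theta\in\Theta_s}E_\theta\Big[\max_{a\in A_s}(\tilde\epsilon_a+y_a)\Big],
\qquad
\varphi_s^*(p)=\sup_y\{p\cdot y-\varphi_s(y)\}.
$$

The function $\varphi_s$ is convex and nondecreasing, and $\varphi_s(y+c\mathbf 1)=\varphi_s(y)+c$. For given marginals $F_a$, it has two known representations (Meilijson and Nádas, 1979; Mishra et al., 2014):

$$
\varphi_s(y)=\inf_\lambda\Big\{\lambda+\sum_a E(\tilde\epsilon_a+y_a-\lambda)^+\Big\}
=\max_{p}\Big\{p\cdot y+\sum_a\int_{1-p_a}^1F_a^{-1}(v)\,dv\Big\}, \tag{1}
$$

where $p$ ranges over probability vectors.

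Let $w_i^d$ be the expected cost from $i$ to $d$, with $w_d^d=0$. Put $y^0_a=w_i^d-t_a-w_j^d$ for $a=(i,j)\in A_s$. In both models, $(x,w)$ is an equilibrium if $x\in P$ and

$$
\varphi_s(y^0)=0,\qquad p_s\in\partial\varphi_s(y^0)\qquad\text{for every state }s. \tag{2}
$$

The first condition is the expected cost recursion. The second says that users select their best links, and it allows ties to be broken in any way.

### 2.2 Literature Review

For logit errors, an exponential change of variables makes the recursion linear (Akamatsu, 1996; Fosgerau et al., 2013). Mai and Frejinger (2022) study the convergence of undiscounted recursions. Vladimirsky (2008) gives causality conditions under which related equations can be solved by label setting.

For congested networks, Oyama et al. (2022) develop algorithms for network generalized extreme value errors, and Yao and Zhang (2026) treat perturbed utility models. These methods alternate between loading and updating. Li et al. (2026) give a fast implementation for logit errors. Livne (2026) reports empirically near-linear running times for an undirected relaxation of deterministic equilibrium. We know of no published almost-linear worst-case bound for the congested Markovian equilibrium on general directed networks.

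Our approach comes from network flow algorithms. Minimum cost flows can be computed in almost-linear time (Chen et al., 2022), and we use the following version.

**Fact 1** (van den Brand et al., 2023, Theorem 1.1). *Consider a graph with $m$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $C$ in absolute value. An exact minimum cost flow can be computed deterministically in time $m^{1+o(1)}\log U\log C$.*

Grigoriadis and Khachiyan (1996) and Radzik (1997) reduce approximate multicommodity flow to about $k/\eta^2$ single-commodity problems. The closest work to ours is Chen, Graur and Sidford (2025), who obtain time $km^{1+o(1)}/\eta$ on directed graphs. Their objective is the maximum congestion plus a sum of functions of individual flow variables, and their guarantee concerns its value. In our problem, the links leaving a node are coupled through a general surplus function, and we require accuracy at every state.

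We borrow several ideas from this literature.

- The extragradient step is due to Nemirovski (2004).
- The form of the regularizer (6), and its treatment by alternating minimization, are due to Sherman (2017).
- Lemma 3 is an instance of the relative Lipschitz property of Cohen et al. (2021).
- Random block updates follow Nesterov (2012).
- Chen and Ye (2024) and Chen et al. (2025) use an $\ell_q$ norm across commodities. We use a Euclidean norm that stays close to the total flow, which yields Lemma 2.
- Lemma 4 is an elementary form of iterative refinement (Adil et al., 2019).

### 2.3 Approximate Equilibrium

A small gap in a potential function can hide large violations at states with little flow. We therefore relax (2) state by state. Each state has a given error scale $\sigma_s>0$.

**Definition 1.** *A pair $(x,w)$ with $x\in P$ and $w_d^d=0$ is an $\eta$-equilibrium if, for every state $s$, there is a vector $y\in\mathbb R^{A_s}$ such that*

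$$
\begin{aligned}
&\text{(E1)}\quad |y_a-y_a^0|\le\eta(\sigma_s+t_a)\quad\forall a\in A_s,\\
&\text{(E2)}\quad \varphi_s(y)=0,\\
&\text{(E3)}\quad \varphi_s^*(p_s)-p_s\cdot y\le\eta\sigma_s .
\end{aligned}
$$

For $\eta=0$, this is exactly (2). Flow conservation and the relation $t=\tau(f)$ are not relaxed. The next two propositions interpret the definition. All proofs are in Appendix A.

**Proposition 1.** *In either model, an $\eta$-equilibrium is an exact equilibrium for the same network, demands and cost functions, with errors $\tilde\epsilon'$ that satisfy*

$$
E|\tilde\epsilon'_a-\tilde\epsilon_a|\le\eta(3\sigma_s+t_a)\qquad\text{for every state }s\text{ and every }a\in A_s .
$$

*In MTE-MDM, the new instance is specified by the marginals of $\tilde\epsilon'$.*

**Proposition 2.** *Let the cost functions be nonnegative and nondecreasing, and put $C(x)=\sum_af_a\tau_a(f_a)+\sum_s\sigma_sn_s$. If $x$ is an $\eta$-equilibrium flow and $\bar x$ is an exact equilibrium flow, then*

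$$
\sum_a\big(\tau_a(f_a)-\tau_a(\bar f_a)\big)(f_a-\bar f_a)\le\eta\,\big(2C(x)+C(\bar x)\big).
$$

## 3 Equilibrium in Almost-Linear Time

Fix an accuracy $\eta\in(0,1)$, a failure probability $\rho\in(0,1)$ and an integer $U\ge2$ that bounds the data. We use the following assumptions.

**A1** The costs are $\tau_a(f)=t_a^0+b_af^{\beta_a}$, where $0\le t_a^0\le U$, $1/U\le b_a\le U$ and $1\le\beta_a\le\beta$. The bound $\beta$ is a constant, on which implied constants may depend.

**A2** Every demand $h_i^d$ is a multiple of $1/U$ in $[1/U,U]$.

**A3** We are given scales $\sigma_s\in[1/U,U]$ and a number $K\ge1$ such that

$$
E_\theta\big(\|\tilde\epsilon\|_\infty-K\sigma_s\big)^+\le\eta\sigma_s/12\qquad\forall s,\ \forall\theta\in\Theta_s .
$$

**A4** In the MTE, we can draw independent samples from the law at each state. In MTE-MDM, we can evaluate $v\mapsto E(\tilde\epsilon_a-v)^+$ for each marginal.

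Zero demands can be raised to $1/U$ to meet A2. This change can be made very small, since the running time depends only on $\log U$. Assumption A3 holds with some finite $K$ whenever the errors are integrable.

We count arithmetic operations, logarithms, powers and the queries in A4 at unit cost. Put $L=\ln\big(2mkUK/(\eta\rho)\big)$.

**Theorem 1.** *Under A1–A4, a randomized algorithm returns an $\eta$-equilibrium with probability at least $1-\rho$. It solves*

$$
O\big(kKL^4/\eta\big)
$$

*minimum cost flow problems, each with $O(mL)$ arcs and integer data of $O(L)$ bits. Its total running time is*

$$
km^{1+o(1)}\,(K/\eta)\,\mathrm{poly}(\Delta,L)\quad\text{for MTE-MDM},
$$

$$
km^{1+o(1)}\,(K/\eta)^3\,\mathrm{poly}(\Delta,L)\quad\text{for the MTE}.
$$

*In the MTE, it draws $O(\Delta LK^2/\eta^2)$ samples per state.*

The theorem does not assume that the recursion is solvable at free flow. For example, join three nodes to each other in both directions by links with free flow cost $t^0$, and give each node an exit to the destination. Under centered logit errors of scale $\sigma$, the free flow recursion has no solution if $t^0\le\sigma\ln2$. Theorem 1 applies to this instance unchanged.

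### 3.1 Special Cases

The left side of A3 is at most $\sum_aE(|\tilde\epsilon_a|-K\sigma_s)^+$, so $K$ can be chosen from the marginals alone.

We say that the errors have *exponential tails* if $\Pr(|\tilde\epsilon_a|>v\sigma_s)\le2e^{-v}$ for all $v\ge0$. With suitable $\sigma_s$, this covers normal, Gumbel, logistic, exponential and gamma marginals. In this case $K=\ln(24\Delta/\eta)$ suffices.

For Student-t marginals with two degrees of freedom and scale at most $\sigma_s$, the same probability is at most $v^{-2}$. Then $K=12\Delta/\eta$ suffices. Substituting these values in Theorem 1 gives the following.

**Corollary 1.** *Assume A1, A2 and A4, with scales $\sigma_s\in[1/U,U]$. Let $\Delta$ be bounded, and let $U$, $1/\eta$ and $1/\rho$ be at most $m^{O(1)}$. With probability at least $1-\rho$, an $\eta$-equilibrium can be computed in time*

- *$km^{1+o(1)}/\eta^3$ for the MTE with exponential tails and any copula;*
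- *$km^{1+o(1)}/\eta$ for MTE-MDM with exponential tails;*
- *$km^{1+o(1)}/\eta^2$ for MTE-MDM with the Student-t marginals above.*

## 4 A Regularized Equilibrium

We modify the problem in three ways. Each modification changes the equilibrium conditions by a small amount at every state. Together, they give a problem that can be solved at a linear rate. Put $\xi=\eta/12$.

### 4.1 Bounded Errors

First, we clip each error to $[-K\sigma_s,K\sigma_s]$. In the MTE, we also replace the clipped law by an empirical law. Let $\hat\varphi_s$ be the resulting surplus function, and define

$$
M_s=3K\sigma_s,\qquad Y_s=\big\{y\in[-M_s,M_s]^{A_s}:\hat\varphi_s(y)\le0\big\}.
$$

**Lemma 1.** *In the MTE, take $O(\Delta LK^2/\eta^2)$ samples per state, with a sufficiently large constant. In either model, with probability at least $1-\rho/2$,*

$$
\sup_y|\hat\varphi_s(y)-\varphi_s(y)|\le2\xi\sigma_s\qquad\forall s. \tag{3}
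$$

*Moreover, $Y_s$ contains $[-M_s,-M_s/3]^{A_s}$, and $\hat\varphi_s^*(p)=\max_{y\in Y_s}p\cdot y$ for every probability vector $p$.*

From now on, we assume that (3) holds.

### 4.2 Separating the Destinations

The usual congestion potential depends only on total flows. It therefore has no curvature in directions that exchange flow between destinations. We add a little curvature in proportion to the current congestion. Let $\zeta=\xi/(2\beta)$. For a vector $v=(v^d)$ indexed by destinations, define the Euclidean norm

$$
\|v\|_\zeta^2=\Big(\sum_dv^d\Big)^2+\zeta\sum_d(v^d)^2 .
$$

Writing $x_a=(x_a^d)_d$, put

$$
H(x)=\sum_a\Big(t_a^0f_a+\frac{b_a}{\beta_a+1}\|x_a\|_\zeta^{\beta_a+1}\Big).
$$

Let $v^{[d]}$ denote the vector obtained from $v$ by setting the entries of all destinations other than $d$ to zero.

**Lemma 2.** *For $x\ge0$,*

$$
\tau_a(f_a)\le\frac{\partial H}{\partial x_a^d}(x)\le(1+\xi)\tau_a(f_a). \tag{4}
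$$

*With $\alpha=\zeta/(60(\beta+1)^3)$, all $x$ and $v$ satisfy*

$$
\sum_{d\in D}\big[H(x+\alpha v^{[d]})-H(x)\big]\le\alpha\,\big[H(x+v)-H(x)\big]. \tag{5}
$$

Inequality (5) lets us update one destination at a time. The step size $\alpha$ depends on neither the number of destinations nor the level of congestion.

### 4.3 Coupling Flows and Choices

For each destination, let

$$
\mathcal U_d=\big(P_d\cap[0,R]^{A_d}\big)\times\prod_{i\in N_d}Y_{(i,d)},
\qquad
R=\big\lceil 11(\beta+1)mKU^2(2kmU)^{\beta+1}\big\rceil .
$$

A point $u=(z,y)\in\mathcal U_d$ has one flow coordinate and one utility coordinate for each link. With $d$ fixed, we write $M_a=M_s$ for $a\in A_s$. Put $\delta=1/(U\Delta)$ and $\psi(z)=(z+\delta)\ln(1+z/\delta)-z$. Define

$$
g(z,y)=(y,-z),\qquad
r(z,y)=\sum_{a\in A_d}\Big(\frac{(z_a+\delta)y_a^2}{2M_a}+8M_a\psi(z_a)\Big). \tag{6}
$$

Let $\mathcal D(u',u)=r(u')-r(u)-\nabla r(u)\cdot(u'-u)$ be the Bregman divergence of $r$.

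**Lemma 3.** *The function $r$ is strongly convex on $\mathcal U_d$. With $W_a=\max(z_a,z_a')+\delta$,*

$$
\mathcal D(u',u)\ge\sum_a\Big(\frac{3M_a(z_a'-z_a)^2}{W_a}+\frac{W_a(y_a'-y_a)^2}{12M_a}\Big). \tag{7}
$$

*For all $u,u',u''\in\mathcal U_d$,*

$$
\big(g(u')-g(u)\big)\cdot(u'-u'')\le2\mathcal D(u',u)+2\mathcal D(u'',u'). \tag{8}
$$

Set $\mu=\xi/\big(27K\ln(1+R/\delta)\big)$. Since $\psi'(z)=\ln(1+z/\delta)$, this choice gives

$$
0\le\mu\,\partial r/\partial z_a\le\xi\sigma_s\qquad\text{on }\mathcal U_d,\ \text{for }a\in A_s. \tag{9}
$$

**Definition 2.** *A regularized equilibrium is a family $u^{*d}=(x^{*d},y^{*d})\in\mathcal U_d$ such that, for every $d$ and every $u=(z,y)\in\mathcal U_d$,*

$$
\nabla_dH(x^*)\cdot(z-x^{*d})+\big(g(u^{*d})+\mu\nabla r(u^{*d})\big)\cdot(u-u^{*d})\ge0. \tag{10}
$$

Here $\nabla_d$ is the gradient with respect to $x^d$. A solution exists, because every variational inequality with a continuous map on a nonempty compact convex set has one (Hartman and Stampacchia, 1966). We fix a solution and define the link lengths

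$$
c^{*d}=\nabla_dH(x^*)+y^{*d}+\mu\nabla_zr(u^{*d}). \tag{11}
$$

**Proposition 3.** *The lengths $c^{*d}$ have no negative cycle. Let $w^{*d}_i$ be the shortest distance from $i$ to $d$ under these lengths. For the pair $(x^*,w^*)$ and every state $s$, there is a vector $y$ with*

$$
|y_a-y_a^0|\le4\xi(\sigma_s+t_a),\qquad\varphi_s(y)=0,\qquad\hat\varphi_s^*(p_s)-p_s\cdot y\le4\xi\sigma_s. \tag{12}
$$

*In particular, $(x^*,w^*)$ is an $(\eta/2)$-equilibrium.*

## 5 Solution Algorithm

Algorithm 1 keeps an averaged flow $x$ and one point $u^d\in\mathcal U_d$ for each destination. As in the method of successive averages, it moves $x^d$ a short way towards an auxiliary flow. The auxiliary flow comes from a proximal problem. For the current $x$ and $u^d$, define

$$
\Lambda(z)=\frac1\alpha H\big(x+\alpha(z-x^d)^{[d]}\big),
$$

$$
\mathrm{Prox}(\gamma)=\operatorname*{argmin}_{u=(z,y)\in\mathcal U_d}\big\{\Lambda(z)+\gamma\cdot u+\mu r(u)+2\mathcal D(u,u^d)\big\}. \tag{13}
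$$

**Algorithm 1** (equilibrium without network loading)

1. For each $d$, let $x^d$ route the demands along a tree directed towards $d$. Set $u^d=(x^d,y^d)$ with $y_a^d=-M_a$.
2. Repeat $T$ times:
   - Draw $d$ uniformly from $D$.
   - Compute $u'=(z',y')=\mathrm{Prox}(g(u^d))$.
   - Compute $u^+=\mathrm{Prox}(g(u'))$.
   - Set $x^d\leftarrow(1-\alpha)x^d+\alpha z'$ and $u^d\leftarrow u^+$.
3. Return the flow parts of the points $u^d$. Obtain $w$ from shortest distances under the lengths (11), evaluated at these points and rounded up as in Appendix A.10.

We measure progress by

$$
V=\tilde H(x)+\alpha(2+\mu)\sum_d\mathcal D(u^{*d},u^d),
$$

where $\tilde H(x)=H(x)-H(x^*)-\nabla H(x^*)\cdot(x-x^*)\ge0$.

**Proposition 4.** *From any $x\in P$ and any points $u^d\in\mathcal U_d$, one iteration with exact proximal steps gives a new value $V^+$ with*

$$
E[V^+]\le(1-\nu/k)V,\qquad\nu=\min\{\alpha,\ \mu/(2+\mu)\}.
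$$

Since $1/\nu=O(KL/\eta)$, the number of updates per destination grows only polylogarithmically with the network size.

It remains to solve (13). We call a quantity *moderate* if its absolute value is at most $e^{O(L)}$.

**Lemma 4.** *Let $\chi_a$, $a\in A_d$, be convex functions on $[0,R]$ that can be evaluated and have moderate Lipschitz constants. Let $1/\omega$ be moderate. A point of $P_d\cap[0,R]^{A_d}$ that minimizes $\sum_a\chi_a(z_a)$ to within $\omega$ can be found by $O(L)$ minimum cost flow computations. Each has $O(mL)$ arcs and moderate integer data.*

**Lemma 5.** *Let $1/\omega$ and the entries of $x$ and $\gamma$ be moderate. A point of $\mathcal U_d$ within distance $\omega$ of $\mathrm{Prox}(\gamma)$ can be found by $O(L^2)$ such flow computations. The additional work is $\mathrm{poly}(\Delta,L)$ operations and evaluations of $\hat\varphi_s$ for each state $s$ of destination $d$.*

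Theorem 1 follows by combining these results, as shown in Appendix A.10.

## 6 Conclusion

With BPR costs, positive demands, bounded out-degree and exponential tails, an approximate Markovian equilibrium can be computed in almost-linear time for any copula that can be sampled. The same holds for the marginal distribution model. At fixed accuracy, the choice between logit, probit and distributionally robust errors therefore does not affect the exponent of the network size. Only local computations see the error distribution, and all global computations are ordinary minimum cost flows.

We have not treated general increasing cost functions or tested the algorithm numerically. It also remains open which instances admit an almost-linear algorithm with polylogarithmic dependence on $1/\eta$.

## A Proofs

### A.1 Proof of Proposition 1

Fix a state and drop its index. There are an error vector $\tilde\epsilon$ with law in $\Theta$ and a jointly distributed link $J$ with law $p$ such that

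$$
E\tilde\epsilon_J=-\varphi^*(p).
$$

In the MTE, this is Kantorovich duality (see Galichon and Salanié, 2022). In MTE-MDM, it follows from (1): draw $J$ first, and place $\tilde\epsilon_a$ in its top $p_a$ quantiles exactly when $J=a$.

*MTE.* Put $\Gamma=\max_a(\tilde\epsilon_a+y_a)-(\tilde\epsilon_J+y_J)\ge0$. By (E2) and (E3), $E\Gamma=\varphi^*(p)-p\cdot y\le\eta\sigma$. Define

$$
\tilde\epsilon_a'=\tilde\epsilon_a+\Gamma\,\mathbf 1\{J=a\}+y_a-y_a^0 .
$$

Then $J$ maximizes $\tilde\epsilon'_a+y_a^0$. The maximum equals $\max_a(\tilde\epsilon_a+y_a)$, which has mean zero. Thus (2) holds for $\tilde\epsilon'$, and (E1) gives the bound.

*MTE-MDM.* If the state has one link, the preceding argument applies. Otherwise, the infimum in (1) is attained at some $\lambda$. Put $Z_a=\tilde\epsilon_a+y_a-\lambda$. Let $Z_a'=\max(Z_a,0)$ if $J=a$, and $Z'_a=\min(Z_a,0)$ otherwise. Then

$$
\sum_aE|Z_a'-Z_a|=\sum_aEZ_a^+-EZ_J=\varphi^*(p)-p\cdot y\le\eta\sigma .
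$$

Let $\tilde\epsilon''=\tilde\epsilon+Z'-Z$. Since $\max_aZ_a'=Z_J'=\sum_a(Z_a')^+$, its law attains the bound (1) for its own marginals at $y$, and $J$ is a best link.

The surplus $c$ of these marginals at $y$ differs from $\varphi(y)=0$ by at most $\eta\sigma$, again by (1). Taking $\tilde\epsilon'=\tilde\epsilon''-c\mathbf 1+y-y^0$ gives (2) and the stated bound. ∎

### A.2 Proof of Proposition 2

Let $\bar y$ be the vector $y^0$ of the exact equilibrium. Since $\varphi_s(y)=\varphi_s(\bar y)=0$, condition (E3) for the two flows gives

$$
x_s\cdot(\bar y-y)\le\eta\sigma_sn_s,\qquad\bar x_s\cdot(y-\bar y)\le0 .
$$

Add these inequalities over all states. The expected cost terms cancel, because $x^d-\bar x^d$ is a circulation. By (E1),

$$
(f-\bar f)\cdot(t-\bar t)\le\eta\sum_s\sigma_sn_s+\eta\sum_s\sigma_s(n_s+\bar n_s)+\eta(f+\bar f)\cdot t .
$$

Monotonicity of $\tau_a$ gives $\bar f_at_a\le\max(f_at_a,\bar f_a\bar t_a)\le f_at_a+\bar f_a\bar t_a$. The claim follows. ∎

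### A.3 Proof of Lemma 1

By A3, clipping changes the surplus by at most $\xi\sigma_s$ at every $y$. This proves (3) for MTE-MDM.

For the MTE, we compare the clipped surplus with its empirical version. Shift $y$ so that $\max_ay_a=0$. Raising smaller coordinates to $-2K\sigma_s$ changes neither function, so it suffices to consider the cube $[-2K\sigma_s,0]^{A_s}$.

Both functions are 1-Lipschitz in the maximum norm. A grid of mesh $\xi\sigma_s/3$ on the cube has $(O(K/\xi))^{\Delta}$ points. At each point, the sampled maximum lies in an interval of length $4K\sigma_s$. Apply Hoeffding's inequality and a union bound over the grids of at most $mk$ states. With the stated sample size, the error is at most $\xi\sigma_s/3$ on all grids with probability at least $1-\rho/2$. It is then at most $\xi\sigma_s$ everywhere, which proves (3).

We always have $|\hat\varphi_s(y)-\max_ay_a|\le K\sigma_s$. Hence $Y_s$ contains the stated cube.

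For $y\in Y_s$, we have $p\cdot y\le p\cdot y-\hat\varphi_s(y)\le\hat\varphi_s^*(p)$. Conversely, by shifting, the supremum defining $\hat\varphi_s^*(p)$ can be restricted to $\hat\varphi_s(y)=0$. Such a vector satisfies $|\max_ay_a|\le K\sigma_s$. Raising its smaller coordinates to $-3K\sigma_s$ preserves $\hat\varphi_s(y)$, does not decrease $p\cdot y$, and gives a point of $Y_s$. ∎

### A.4 Proof of Lemma 2

We have

$$
\frac{\partial H}{\partial x_a^d}=t_a^0+b_a\|x_a\|_\zeta^{\beta_a-1}(f_a+\zeta x_a^d).
$$

For $x\ge0$, both $\|x_a\|_\zeta$ and $f_a+\zeta x_a^d$ lie in $[f_a,(1+\zeta)f_a]$. Since $(1+\zeta)^\beta\le e^{\xi/2}\le1+\xi$, inequality (4) follows.

Inequality (5) is additive in $H$ and is an equality for affine functions. It therefore suffices to treat one link. Write $\|\cdot\|=\|\cdot\|_\zeta$ and $q=\beta_a+1\ge2$. Let $\mathcal E$ be the Bregman divergence of $\|\cdot\|^q/q$. We must show that

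$$
\sum_d\mathcal E(x+\alpha v^{[d]},x)\le\alpha\,\mathcal E(x+v,x).
$$

The second derivative of $\|\cdot\|^q/q$ at $u$ in direction $v$ lies between $\|u\|^{q-2}\|v\|^2$ and $(q-1)\|u\|^{q-2}\|v\|^2$. Put $Q=\max(\|x\|,\|x+v\|)$, so that $\|v\|\le2Q$.

Consider the subinterval of $[0,1]$ of length $1/(2q)$ at the end where $\|x+\lambda v\|=Q$. On it, $\|x+\lambda v\|\ge(1-1/q)Q$, and the integral of $1-\lambda$ is at least $1/(8q^2)$. Taylor's formula gives

$$
\mathcal E(x+v,x)\ge\frac{Q^{q-2}\|v\|^2}{8eq^2}.
$$

Next,

$$
\sum_d\|v^{[d]}\|^2=(1+\zeta)\sum_d(v^d)^2\le\frac{2\|v\|^2}{\zeta}.
$$

In particular, $\alpha\|v^{[d]}\|\le2\alpha Q\sqrt{2/\zeta}\le Q/q$. The norm is thus at most $(1+1/q)Q$ on the segment from $x$ to $x+\alpha v^{[d]}$. A second application of Taylor's formula yields

$$
\sum_d\mathcal E(x+\alpha v^{[d]},x)\le\frac{eq\alpha^2}{\zeta}Q^{q-2}\|v\|^2\le\frac{8e^2q^3\alpha}{\zeta}\cdot\alpha\,\mathcal E(x+v,x).
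$$

The first factor on the right is at most one, because $8e^2<60$. ∎

### A.5 Proof of Lemma 3

All expressions are sums over links, so consider one link and put $\bar z=z+\delta$. Since $|y|\le M$, the second derivative of $r$ in a direction $(v_1,v_2)$ satisfies

$$
\frac{8Mv_1^2}{\bar z}+\frac{2y}{M}v_1v_2+\frac{\bar zv_2^2}{M}\ \ge\ \frac{6Mv_1^2}{\bar z}+\frac{\bar zv_2^2}{2M}.
$$

This proves strong convexity. Along the segment from $u$ to $u'$, we have $\bar z_\lambda\le W$ and $\int_0^1(1-\lambda)\bar z_\lambda\,d\lambda\ge W/6$. Taylor's formula now gives (7).

For (8), put $W_1=\max(\bar z,\bar z')$ and $W_2=\max(\bar z',\bar z'')$. The left side of (8) is

$$
(y'-y)(z'-z'')-(z'-z)(y'-y'').
$$

We claim that

$$
|y'-y|\,|z'-z''|\le\frac{W_1(y'-y)^2}{12M}+\frac{6M(z'-z'')^2}{W_2}.
$$

If $W_2\le2W_1$, this follows from the arithmetic-geometric mean inequality. Otherwise $W_2=\bar z''>2\bar z'$, so $|z'-z''|\ge W_2/2$. Since $|y'-y|\le2M$, the left side is then at most $4M(z'-z'')^2/W_2$. This proves the claim.

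Exchanging $u$ and $u''$ bounds the other product. Adding the two bounds and applying (7) gives (8). ∎

### A.6 Proof of Proposition 3

*The bound $R$ is inactive.* Let $x^0$ be the initial tree flow, whose total flow on each link is at most $kmU$. Put $\kappa=y^*+\mu\nabla_zr(u^*)$. By (9), its entries are at most $4KU$ in absolute value. Apply (10) with $u=(x^{0,d},y^{*d})$ and sum over $d$. Convexity of $H$ gives

$$
H(x^*)+\kappa\cdot x^*\le H(x^0)+\kappa\cdot x^0\le6mKU(2kmU)^{\beta+1}.
$$

Let $F=\max_af_a^*$. If $F\ge1$, the left side is at least $F^2/((\beta+1)U)-4mKUF$. Dividing by $F$ gives

$$
F\le10(\beta+1)mKU^2(2kmU)^{\beta+1}<R .
$$

*Expected costs.* By (10), $x^{*d}$ minimizes $c^{*d}\cdot z$ over $P_d\cap[0,R]^{A_d}$. Since the upper bounds are inactive, it also minimizes this function over $P_d$. Linear programming duality gives $w^{*d}$ with $w_d^{*d}=0$ and

$$
w_i^{*d}-w_j^{*d}\le c_{ij}^{*d},\qquad\text{with equality if }x_{ij}^{*d}>0 .
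$$

Hence there is no negative cycle. Every node has positive demand, so it reaches $d$ along links with positive flow. Thus $w^{*d}$ is the shortest distance.

*Conditions at a state.* Fix $s=(i,d)$ and drop the index $d$. For $a=(i,j)$, define

$$
\tilde y_a=y_a^*-(c_a^*-w_i^*+w_j^*).
$$

Then $\tilde y\le y^*$, with equality on the support of $p_s$. Consequently $\hat\varphi_s(\tilde y)\le0$ and $p_s\cdot\tilde y=p_s\cdot y^*$. Also, $y_a^0-\tilde y_a=c_a^*-y_a^*-t_a$, which lies in $[0,\xi(\sigma_s+t_a)]$ by (4) and (9).

Now vary only the utility coordinates of $s$ in (10). Since $\Delta\delta\le n_s$, every $y'\in Y_s$ satisfies

$$
x_s^*\cdot(y'-y^*)\le\frac{\mu}{M_s}\sum_{a\in A_s}(x_a^*+\delta)y_a^*(y_a'-y_a^*)\le2\mu M_sn_s\le\xi\sigma_sn_s .
$$

By Lemma 1, $\hat\varphi_s^*(p_s)\le p_s\cdot\tilde y+\xi\sigma_s$. The definition of the conjugate then gives $\hat\varphi_s(\tilde y)\ge-\xi\sigma_s$. By (3), $|\varphi_s(\tilde y)|\le3\xi\sigma_s$.

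The vector $y=\tilde y-\varphi_s(\tilde y)\mathbf 1$ therefore satisfies (12). Finally, (3) implies $\varphi_s^*\le\hat\varphi_s^*+2\xi\sigma_s$. Thus (E1)–(E3) hold with accuracy $6\xi=\eta/2$. ∎

### A.7 Proof of Proposition 4

Suppose that $d$ is drawn, and write $u=u^d$ and $u^*=u^{*d}$. The objective in (13) is $(2+\mu)r$ plus a convex function. Its value at a feasible point $v$ therefore exceeds its value at the minimizer $\hat v$ by at least $(2+\mu)\mathcal D(v,\hat v)$.

Apply this to the first proximal step with $v=u^+$, and to the second with $v=u^*$. Adding the two inequalities gives

$$
\begin{aligned}
&\Lambda(z')-\Lambda(x^{*d})+\mu\big(r(u')-r(u^*)\big)+g(u')\cdot(u'-u^*)\\
&\quad\le2\mathcal D(u^*,u)-(2+\mu)\mathcal D(u^*,u^+)\\
&\qquad+\big(g(u')-g(u)\big)\cdot(u'-u^+)-2\mathcal D(u',u)-2\mathcal D(u^+,u').
\end{aligned}
$$

The last line is nonpositive by (8).

Since $g$ is linear and skew-symmetric, $g(u')\cdot(u'-u^*)=g(u^*)\cdot(u'-u^*)$. By convexity of $r$ and (10), the left side is at least

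$$
\Lambda(z')-\Lambda(x^{*d})-\nabla_dH(x^*)\cdot(z'-x^{*d})
=\frac1\alpha\Big[\tilde H(x^+)-\tilde H\big(x+\alpha(x^*-x)^{[d]}\big)\Big],
$$

where $x^+$ is the updated flow. Substituting in the definition of $V$ gives

$$
V^+-V\le\tilde H\big(x+\alpha(x^*-x)^{[d]}\big)-\tilde H(x)-\alpha\mu\,\mathcal D(u^{*d},u^d).
$$

Inequality (5) also holds for $\tilde H$, and $\tilde H(x^*)=0$. Averaging over $d$ yields

$$
E[V^+]-V\le-\frac1k\Big(\alpha\tilde H(x)+\alpha\mu\sum_d\mathcal D(u^{*d},u^d)\Big)\le-\frac\nu kV .\qquad∎
$$

### A.8 Proof of Lemma 4

Let $\Gamma$ bound the Lipschitz constants. We use a grid of mesh $\varsigma=1/(2^jU)$, which contains the demands and $R$. We start from a tree flow.

Given a feasible grid flow $z$, let $\hat\chi_a$ be the piecewise linear interpolant of $\chi_a$ at $0$, $R$, $z_a$, and all points $z_a\pm2^l\varsigma$ in $[0,R]$ with $l=0,1,2,\dots$. It is convex and satisfies $\hat\chi_a\ge\chi_a$.

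Let $\hat z$ be an optimal flow. We claim that

$$
\hat\chi_a\Big(\frac{z_a+\hat z_a}{2}\Big)\le\frac{\chi_a(z_a)+\chi_a(\hat z_a)}{2}+\Gamma\varsigma .
$$

If $|\hat z_a-z_a|<\varsigma$, this follows from the Lipschitz bound. Otherwise, some breakpoint $b$ lies between the midpoint and $\hat z_a$. At the midpoint, $\hat\chi_a$ lies below the chord of $\chi_a$ from $z_a$ to $b$. By convexity, that chord lies below the chord from $z_a$ to $\hat z_a$. This proves the claim.

Minimizing $\sum_a\hat\chi_a$ is a minimum cost flow problem with one parallel arc for each linear piece. Round its slopes to the grid, which loses at most $2mR\varsigma$. After scaling, all data are integers, so we obtain an optimal flow on the grid.

The midpoint of $z$ and $\hat z$ is feasible. Hence the optimality gap of the new flow is at most half the old gap plus $m(\Gamma+2R)\varsigma$. The initial gap is at most $m\Gamma R$. A sufficiently large $j=O(L)$ and $O(L)$ repetitions give accuracy $\omega$. Each link has $O(L)$ pieces. ∎

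### A.9 Proof of Lemma 5

After dividing by $2+\mu$ and dropping constants, the objective in (13) has the form

$$
\Phi(z,y)=\sum_a\chi_a(z_a)+b\cdot y+r(z,y).
$$

The functions $\chi_a$ are convex, because $\Lambda$ is a sum of convex functions of single links. Their Lipschitz constants and the entries of $b$ are moderate.

We minimize alternately over $y$ and $z$. Let $(\hat z,\hat y)$ be the joint minimizer. Given $z$, let $y$ minimize $\Phi(z,\cdot)$, and let $z^+$ minimize $\Phi(\cdot,y)$. Let $B$ be the Bregman divergence of $\sum_aM_a\psi(z_a)$. With $W_a=\max(z_a,\hat z_a)+\delta$, we have

$$
B(\hat z,z)\ge\sum_a\frac{M_a(\hat z_a-z_a)^2}{2W_a}.
$$

Consider

$$
S=\big[\Phi(z,\hat y)-\Phi(z,y)\big]+\big[\Phi(\hat z,y)-\Phi(\hat z,\hat y)\big]
=\sum_a\frac{(\hat z_a-z_a)(y_a^2-\hat y_a^2)}{2M_a}.
$$

Both brackets are nonnegative. Since $y$ and $\hat y$ minimize quadratic functions over the same convex set,

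$$
S\ge\sum_a\frac{W_a(y_a-\hat y_a)^2}{2M_a}. \tag{14}
$$

On the other hand, $|y_a+\hat y_a|\le2M_a$, so

$$
S\le\sum_a|\hat z_a-z_a|\,|y_a-\hat y_a|
\le\sum_a\Big(\frac{M_a(\hat z_a-z_a)^2}{W_a}+\frac{W_a(y_a-\hat y_a)^2}{4M_a}\Big)
\le2B(\hat z,z)+\frac S2 .
$$

Thus $S\le4B(\hat z,z)$. The optimality of $z^+$ and of $(\hat z,\hat y)$ gives

$$
8B(\hat z,z^+)\le\Phi(\hat z,y)-\Phi(z^+,y)\le\Phi(\hat z,y)-\Phi(\hat z,\hat y)\le S .
$$

Each alternation therefore halves $B(\hat z,z)$. By (14), the same quantity controls $y-\hat y$. Hence $O(L)$ alternations suffice.

The step in $z$ is solved by Lemma 4. The step in $y$ splits into one convex quadratic problem over each $Y_s$. We use the following result (Grötschel et al., 1988, Section 4.3). A convex function can be approximately minimized over a convex body with known inner and outer balls, using approximate evaluation and membership oracles. The work is polynomial in the dimension and in the logarithms of the radii and the accuracy.

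Lemma 1 supplies the balls, and evaluating $\hat\varphi_s$ supplies the membership oracle. Moving the answer slightly towards the center of the inner ball makes it feasible. This takes $\mathrm{poly}(\Delta,L)$ work per state.

Finally, both steps are strongly convex with moderate inverse moduli, and their coefficients depend on the other variable with moderate Lipschitz constants. Solving them to objective accuracy $\omega'\le1$ therefore changes their minimizers by at most a moderate multiple of $\sqrt{\omega'}$. The function $B(\hat z,\cdot)$ also has a moderate Lipschitz constant on $[0,R]^{A_d}$. The halving inequality thus acquires an additive error of the same order. A sufficiently small $\omega'=e^{-O(L)}$ gives the result. ∎

### A.10 Proof of Theorem 1

*Convergence.* Condition on (3). Run Algorithm 1, computing each proximal point to distance $\omega$ by Lemma 5. All iterates remain feasible, and all flow coordinates remain in $[0,R]$.

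On this domain, $V$ and its Lipschitz constant are moderate. By Lemma 3, $\mathrm{Prox}(\gamma)$ has a moderate Lipschitz constant in $\gamma$. Proposition 4 therefore gives

$$
E[V^+]\le(1-\nu/k)V+Q\omega,
$$

where $Q$ is moderate and independent of $\omega$. After $T$ iterations,

$$
E[V_T]\le e^{-\nu T/k}V_0+kQ\omega/\nu .
$$

Fix any $\omega_1$ with moderate inverse. Choose a sufficiently large $T=O(kL/\nu)=O(kKL^2/\eta)$ and a sufficiently small $\omega=e^{-O(L)}$. By Markov's inequality and (7), with probability at least $1-\rho/2$, every $u^d$ is within $\omega_1$ of $u^{*d}$.

*Expected costs.* Evaluate (11) at the computed points. Each entry differs from that of $c^{*d}$ by at most $\omega_2$, a moderate multiple of $\omega_1$. Add $\omega_2$ and round up to a multiple of $\omega_2$. The resulting lengths lie between $c^{*d}$ and $c^{*d}+3\omega_2$. They have no negative cycle, and their shortest distances $w^d$ are within $3m\omega_2$ of $w^{*d}$.

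To compute these distances, send one unit from every node to $d$ at minimum cost, with capacities $m+1$. A shortest path tree respects these capacities, so every link used by an optimal flow lies on a shortest path to $d$. A backward search from $d$ along these links gives $w^d$.

*Accuracy.* The vectors $y$ in Proposition 3 have moderate entries, and we keep them as witnesses for the output. The costs $t_a$ and probabilities $p_s$ have moderate Lipschitz constants as functions of the flow, since $n_s\ge1/U$. By Lemma 1, $\hat\varphi_s^*$ is $M_s$-Lipschitz in the $\ell_1$ norm on probability vectors.

Since $\sigma_s\ge1/U$, a sufficiently small $\omega_1=e^{-O(L)}$ ensures that the output satisfies (12) with $5\xi$ in place of $4\xi$. By (3), it is a $7\xi$-equilibrium, and hence an $\eta$-equilibrium. The total failure probability is at most $\rho$.

*Running time.* There are $2T$ proximal steps, so Lemma 5 gives $O(kKL^4/\eta)$ flow computations. By Fact 1, each takes time $m^{1+o(1)}\mathrm{poly}(L)$. The remaining work consists of $km(K/\eta)\,\mathrm{poly}(\Delta,L)$ operations and evaluations of the functions $\hat\varphi_s$.

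In MTE-MDM, an evaluation is the one-dimensional convex minimization in (1), restricted to $|\lambda-\max_ay_a|\le K\sigma_s$. For $|v|\le K\sigma_s$, the expected excess of a clipped error over $v$ equals

$$
E(\tilde\epsilon_a-v)^+-E(\tilde\epsilon_a-K\sigma_s)^+ .
$$

It is zero above this range and continues with slope $-1$ below it. By A4, an evaluation to the required accuracy takes time $O(\Delta L)$.

In the MTE, an evaluation is an average over the samples and takes time $O(\Delta^2LK^2/\eta^2)$. The two running time bounds follow. ∎

## References

D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. In *SODA*, 2019.

S. D. Ahipaşaoğlu, U. Arıkan, and K. Natarajan. Distributionally robust Markovian traffic equilibrium. *Transportation Science*, 53(6), 2019.

T. Akamatsu. Cyclic flows, Markov process and stochastic traffic assignment. *Transportation Research Part B*, 30(5):369–386, 1996.

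J.-B. Baillon and R. Cominetti. Markovian traffic equilibrium. *Mathematical Programming*, 111:33–56, 2008.

M. G. H. Bell. Alternatives to Dial's logit assignment algorithm. *Transportation Research Part B*, 29(4):287–295, 1995.

J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023. arXiv:2309.16629.

L. Chen, A. Graur, and A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373, 2025.

L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

L. Chen and M. Ye. High-accuracy multicommodity flows via iterative refinement. In *ICALP*, 2024.

M. B. Cohen, A. Sidford, and K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. In *ITCS*, 2021.

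C. F. Daganzo and Y. Sheffi. On stochastic models of traffic assignment. *Transportation Science*, 11(3):253–274, 1977.

M. Fosgerau, E. Frejinger, and A. Karlström. A link based network route choice model with unrestricted choice set. *Transportation Research Part B*, 56:70–80, 2013.

A. Galichon and B. Salanié. Cupid's invisible hand: Social surplus and identification in matching models. *Review of Economic Studies*, 89(5), 2022.

M. D. Grigoriadis and L. G. Khachiyan. Approximate minimum-cost multicommodity flows in $\tilde O(\varepsilon^{-2}KNM)$ time. *Mathematical Programming*, 75, 1996.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115, 1966.

Y. Li, S. Chen, and Y. Jin. DiLLSUE: A differentiable GPU solver for link-based logit stochastic user equilibrium. arXiv:2607.17344, 2026.

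O. E. Livne. NLF: A resistor-network framework and linear-time solver for convex network-flow equilibria. arXiv:2607.02041, 2026.

T. Mai and E. Frejinger. Undiscounted recursive path choice models: Convergence properties and algorithms. *Transportation Science*, 56(6), 2022.

I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*, 16(3), 1979.

V. K. Mishra, K. Natarajan, D. Padmanabhan, C.-P. Teo, and X. Li. On theoretical and empirical aspects of marginal distribution choice models. *Management Science*, 60(6):1511–1531, 2014.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15(1), 2004.

Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2), 2012.

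Y. Oyama, Y. Hara, and T. Akamatsu. Markovian traffic equilibrium assignment based on network generalized extreme value model. *Transportation Research Part B*, 155, 2022.

T. Radzik. Fast deterministic approximation for the multicommodity flow problem. *Mathematical Programming*, 78, 1997.

J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *STOC*, 2017.

A. Vladimirsky. Label-setting methods for multimode stochastic shortest path problems on graphs. *Mathematics of Operations Research*, 33(4), 2008.

R. Yao and K. Zhang. Perturbed utility Markovian traffic equilibrium: Theory and computation. arXiv:2607.09568, 2026.
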